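# Disjoint Geometric Set Covers via Quasi-Uniform Coloring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ geometric objects, quasi-uniform sampling finds a random subfamily that covers every point lying in at least $L$ of the objects, and that uses each object with probability close to $1/L$. We show that when $L$ is at least a sufficiently large constant times $\log n$, this subfamily can be a uniformly chosen class of a *partition*. For such $L$, in expected polynomial time, we split $n$ fat triangles into $\Omega(L/\log\log^*(n/L))$ classes, and $n$ disks into $\Omega(L)$ classes, each class covering all these points. The previous guarantee was $\Omega(L/\log(n/L))$. The hypothesis on $L$ is optimal up to the constant, since for $L\le\frac12\log_2 n$ even two classes may be impossible. For arbitrary $L$, we match the best published sampling probabilities, up to constant factors, with a distribution supported on only $O(L+\log n)$ covers.

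**Keywords:** set cover packing, cover decomposition, epsilon nets, shallow-cell complexity

## 1. INTRODUCTION

Two basic questions can be asked about a family of sets that covers a ground set $X$. The *set cover* problem asks for one cheap subfamily that still covers $X$. The *set cover packing* problem asks for many pairwise disjoint ones. For arbitrary sets, the best achievable approximation factor is logarithmic in both cases; see [12] for packing.

In the geometric versions, $X$ lies in the plane and the sets are cut out by $n$ objects, such as disks or fat triangles. A triangle is *fat* if the ratio of its circumradius to its inradius is at most a fixed constant. A point is *$L$-deep* if at least $L$ of the objects contain it, and an *$\frac Ln$-net* is a subfamily that covers every $L$-deep point.

For set cover, geometry is known to help a great deal. Varadarajan [19] introduced *quasi-uniform sampling*. His main theorem gives a random $\frac Ln$-net of fat triangles that contains each triangle with probability $O(\log\log\log n)/L$. Chan, Grant, Könemann and Sharpe [8] sharpened the method and extended it to set systems of low shallow-cell complexity. Their probability is $O(1)/L$ for disks. With the union bound of Aronov, de Berg, Ezra and Sharir [1], it is $O(\log\log^* n)/L$ for fat triangles. To our knowledge, these are the best published bounds.

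A quasi-uniform distribution is a *fractional* packing of nets. Integral packings are much less understood; see the survey [10]. Buchsbaum et al. [7] obtain $\Omega(L/\log(n/L))$ disjoint covers for general classes of simple objects. Bollobás, Pritchard, Rothvoß and Scott [6] obtain about $L/\ln R$ when every set has at most $R$ points, and they draw attention to the contrast with the fractional results of [8]. A linear number of covers is known for special families, notably the translates of a convex polygon [13]. No such theorem holds for disks without a further hypothesis: Pach and Pálvölgyi [17] give $L$-fold coverings by fewer than $4^L$ unit disks that do not split into two covers.

### 1.1 Our Contribution

We show that this obstruction disappears once $L$ exceeds a constant times $\log n$. From that depth on, the guarantee of quasi-uniform sampling is attained by disjoint nets. Logarithms are to base 2, and we assume $n\ge2$.

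**Theorem 1.** *There is a constant $C$, depending only on the fatness, for which the following holds. Let $T$ be a set of $n$ fat triangles, let $1\le L\le n$ be an integer, and put $\gamma=\log(2+\log^*(n/L))$. Let $K$ and $b$ be positive integers with*
$$bL\ \ge\ C\,(K\gamma+\log n).$$
*Then a probabilistic algorithm, in expected time polynomial in $n$ and $b$, finds $K$ subsets of $T$ such that each subset covers all $L$-deep points and each triangle belongs to at most $b$ of the subsets.*

The hypothesis is always met by
$$b=\Big\lceil \frac{4C\log n}{L}\Big\rceil,\qquad K=\Big\lfloor\frac{bL}{2C\gamma}\Big\rfloor=\Theta\Big(\frac{L+\log n}{\gamma}\Big).\tag{1}$$
One of these $K$ nets, chosen uniformly, contains a given triangle with probability at most $b/K=O(\gamma)/L$. So for every $L$, Theorem 1 implies the main theorem of [19] and its improvement through [8, 1]. We do not lower the factor $\log\log^* n$ of those papers. The gain is in the structure of the distribution: **for $L\ge 4C\log n$ we have $b=1$, and the nets are pairwise disjoint.**

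For disks, the theorem holds with $\gamma=1$. Thus depth $O(K+\log n)$ suffices for $K$ disjoint covers, and for $K\ge2$ both terms are necessary. The worst-case number of disjoint covers by disks therefore jumps from $1$ to $\Theta(L)$ as $L$ grows from $\frac12\log n$ to a constant multiple of $\log n$. The term $\log n$ is necessary for fat triangles as well.

Why not sample a net, delete it, and repeat? Quasi-uniformity controls objects one at a time, and one net may consume most of the objects above some point. We instead build all the nets together, in one pass through the objects. Each object takes a random color, favoring the colors that are most overdue at the points it covers. How overdue a color is gets measured against a height that adapts to the other colors. We prove that a given $L$-deep point then misses a color with probability only $e^{-\Omega(L)}$, even when there are $\Omega(L/\gamma)$ colors. This exponent is best possible.

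Several ingredients come from earlier work. Ordering the objects by their numbers of shallow cells is the idea of [19, 8], and we analyze our ordering by double sampling as in [14]. Favoring missing colors is familiar from online disjoint set cover [5]. Our coloring probabilities have the form of the implicitly normalized forecaster of Audibert and Bubeck [3], and our potential resembles the barrier of [4]. Bounding a failure probability by counting explanations is in the spirit of witness trees [16].

### 1.2 Consequences for Set Cover Packing

The *load* of a packing instance is the least number of objects that contain a point of $X$. It bounds the number of disjoint covers from above. If the objects are sensors with unit battery life, disjoint covers give a schedule in which no sensor is switched on twice [7].

**Corollary 2.** *Consider a set cover packing instance with $n$ fat triangles and load $L\ge4C\log n$. In expected polynomial time, the triangles can be partitioned into $\Omega(L/\gamma)$ covers. This is an $O(\log\log^* n)$-approximation for such instances.*

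*Proof.* Every point of $X$ is $L$-deep. Apply Theorem 1 with the parameters (1), where $b=1$, and put the unused triangles in the first class. $\square$

For disks, under the same kind of hypothesis on the load, the approximation factor is constant. The factor given by [7] is $O(\log(n/L))$.

**Organization of the Paper.** Section 2 introduces the set systems we work with. Section 3 contains the coloring algorithm and the proof of Theorem 1. Section 4 treats fractional packing at arbitrary load, and Section 5 gives lower bounds. Section 6 covers disks and other objects, and lists open problems.

## 2. PRELIMINARIES

Let $V$ be a set of $n$ *objects* and $\mathcal E$ a family of subsets of $V$, called *ranges*. Geometrically, the range of a point is the set of objects containing it. A *trace* on $U\subseteq V$ is a set $E\cap U$ with $E\in\mathcal E$. A *$p$-sample* of a set retains each element independently with probability $p$.

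Let $a\ge1$ be an integer. Let $\varphi:[1,\infty)\to[2,\infty)$ be nondecreasing, with $\varphi(2m)\le2^a\varphi(m)$. The system is *$(\varphi,a)$-shallow* if, for every nonempty $U\subseteq V$ and every $k\ge1$, there are at most $|U|\,\varphi(|U|)\,k^a$ distinct nonempty traces on $U$ of size at most $k$. This is the shallow-cell condition of [8], with a mild growth assumption. Given $1\le L\le n$, write $\Phi=\varphi(n/L)$. The growth assumption gives
$$\varphi(m)\le2^a\,\Phi\,(1+mL/n)^a\qquad(m\ge1).\tag{2}$$

The union of $m$ fat triangles has complexity $O(m\log^* m)$ [1], and that of $m$ disks has complexity $O(m)$ [15]. The Clarkson–Shor technique [9] turns these bounds into the following known fact, which is all the geometry that our upper bounds use.

**Lemma 3.** *Fat triangles define a $(\varphi,1)$-shallow system with $\varphi(m)=O(2+\log^* m)$. Disks define one with $\varphi$ constant.*

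General position is not needed. One can fix a witness point for each range and then enlarge the objects slightly and generically. In both cases, the ranges can be listed in polynomial time from the arrangement.

## 3. QUASI-UNIFORM COLORING

Theorem 1 will follow from the next result, which assumes no relation between $L$ and $\log n$. Throughout this section the ranges are given as a list, and constants depend only on $a$.

**Theorem 4.** *There are constants $C_0,c>0$ with the following property. Let $(V,\mathcal E)$ be $(\varphi,a)$-shallow, let $1\le L\le n$, and put $\gamma=\log\varphi(n/L)$. If $L\ge C_0K\gamma$, then a probabilistic polynomial-time algorithm colors $V$ with $K$ colors so that any given range of size at least $L$ misses a color with probability at most $2e^{-cL}$.*

We may assume $K\ge2$. The proof occupies Sections 3.1–3.5.

### 3.1 Ordering the Objects

Suppose that $V$ is linearly ordered. If $v\in E\in\mathcal E$ and fewer than $L$ elements of $E$ precede $v$, then the set of those elements is a *history* of $v$. Let $N(v)$ be the union of the histories of $v$. A *window* of $v$ is a run of consecutive elements of one history of $v$. Note that if $u$ lies in a history $P$, then the elements of $P$ preceding $u$ form a history of $u$.

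**Lemma 5.** *There is a constant $A$ such that, in polynomial time and with probability at least $1-e^{-n}$, we can find an order in which every $v$ satisfies:*

*(a) $|N(v)|\le A\Phi L^A$.*

*(b) If $p\in[1/L,1/2]$ is a power of two and $pw\ge16$, then the probability that a $p$-sample of $V$ misses some window of $v$ of size $w$ is at most $A\Phi(pL)^A\,2^{-pw/2}$.*

*Proof.* For $v\in U\subseteq V$, let $d(U,v)$ be the number of traces on $U$ that contain $v$ and have size at most $L$. By (2), its average over $v\in U$ is $O(\Phi L^{2a+1})$.

For each power of two $p\in[1/L,1/2]$, let $R$ be a $2p$-sample of $U\setminus\{v\}$, and put
$$\sigma_p(U,v)=\mathbb E\sum_S e^{-|S|/(64pL)},$$
where $S$ runs over the distinct traces on $R\cup\{v\}$ that contain $v$. If $Q$ is a $2p$-sample of $U$, then
$$2p\sum_{v\in U}\sigma_p(U,v)=\mathbb E\sum_{S\text{ a trace on }Q}|S|\,e^{-|S|/(64pL)}\le\mathbb E\big[|Q|\varphi(|Q|)\big]\sum_{k\ge1}k^{a+1}e^{-k/(64pL)}.$$
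The last sum is $O((pL)^{a+2})$. The expectation before it equals $2p|U|\,\mathbb E\varphi(1+Y)$, where $Y$ is binomial with parameters $|U|-1$ and $2p$. Since $pn\ge1$, we have $\mathbb E(1+Y)^a=O((pn)^a)$, so (2) gives $\mathbb E\varphi(1+Y)=O(\Phi(pL)^a)$. Hence $\sigma_p(U,v)$ has average $O(\Phi(pL)^{2a+2})$. As $\sum_p1/(pL)\le2$, the *score*
$$\frac{d(U,v)}{L^{2a+1}}+\sum_p\frac{\sigma_p(U,v)}{(pL)^{2a+3}}$$
has average $O(\Phi)$.

Starting with $U=V$, place an object of score $O(\Phi)$ last, remove it from $U$, and repeat. To find such an object it suffices to estimate every $\sigma_p$ within additive error 1. Each $\sigma_p$ is the mean of a variable in $[0,|\mathcal E|]$. By Hoeffding's inequality, $O(n|\mathcal E|^2)$ trials per estimate make all the estimates accurate with probability at least $1-e^{-n}$.

Now fix $v$, and let $U$ consist of $v$ and its predecessors. Part (a) follows from $|N(v)|\le L\,d(U,v)$.

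For (b) we may assume $w\le L$. Split the $2p$-sample $R$ into $R_1$ and $R_2$ by fair coins, so that $R_1$ is a $p$-sample. Condition on an $R_1$ that misses a window $W$ of size $w$ in a history $P$. Each element outside $R_1$ lies in $R_2$ independently, with probability $p/(1-p)\in[p,2p]$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|W\cap R_2|\ge pw/2$ and $|P\cap R_2|\le8pL$.

The probability in (b) is therefore at most twice that of the following event. For some history $P$ of $v$, the set $S=P\cap R$ has at most $8pL$ elements in $R_2$, and has a run of at least $pw/2$ consecutive elements all in $R_2$.

Condition on $R$, and fix $S$ and the run, with $|S|=k$. The coins realize the event with probability at most $2^{-pw/2}$. If $k\ge32pL$, Hoeffding's inequality also gives the bound $e^{-k/8}\le2^{-pw/2}e^{-k/16}$. In either case the probability is at most $2^{-pw/2}e^{1-k/(32pL)}$. There are at most $k^2$ runs in $S$, and
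$$k^2e^{1-k/(32pL)}=O((pL)^2)\,e^{-(k+1)/(64pL)}.$$
Summing over $S$ and averaging over $R$ gives $O((pL)^2)\,2^{-pw/2}\sigma_p(U,v)$, which proves (b). $\square$

From now on we fix an order with these properties.

### 3.2 The Algorithm

We use the constants
$$\theta=2^{-12},\qquad\delta=2^{-15},\qquad\varepsilon=\delta/384,$$
and a constant $B$ that is sufficiently large in terms of $A$ and $\varepsilon$. Let $M$ be the power of two with $L/(2B\gamma)<M\le L/(B\gamma)$. Taking $C_0=2^{20}B$ ensures $K\le2^{-19}M$. Define
$$f(x)=\frac1{Mx^4},\qquad F(x)=\int_x^\infty f=\frac1{3Mx^3}.$$

The algorithm treats the objects in increasing order. For object $u$ it does the following.

1. For each color $i$, compute the *lag* $\tau_i(u)\in[0,1)$. This is $1/L$ times the largest size of a history of $u$ that has no object of color $i$, or $0$ if there is no such history.
2. By bisection, find a *height* $h(u)>\max_i\tau_i(u)$ for which the numbers $q_i(u)=f(h(u)-\tau_i(u))$ have sum between $1/2$ and $1$.
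3. Give $u$ color $i$ with probability $q_i(u)$, and leave it blank with the remaining probability.

Blank objects receive color 1 at the very end. The analysis treats them as uncolored.

Since $K/M<1/2$, we have $h(u)<2$. So every gap $h(u)-\tau_i(u)$ lies in $[M^{-1/4},2]$. A *scale* is a power of two in this interval, and a number $g$ in the interval *has scale $x$* if $x/2<g\le x$. The scales sum to less than 4. For a scale $x$, put
$$w_x=\lceil\varepsilon x^3L\rceil,\qquad p_x=f(4x),$$
and call $1/(Mx)$ its *price*. Since $\varepsilon x^3L\ge\varepsilon L/M\ge1$, we have
$$w_x/L\le2\varepsilon x^3\le\min\{x,1/4\}.\tag{3}$$
Finally, put $\lambda=\varepsilon L/2000$.

We first show that it is unlikely for many windows to avoid colors that their objects favor. The dependence between colors is handled by a sequential form of the negative association of a single random choice [11].

**Lemma 6.** *For each color $i$, fix a list $(s_1,x_1),\dots,(s_J,x_J)$ of pairs consisting of an object and a scale. The lists may differ between colors. Let $\pi$ be the total price of all the pairs. With probability at most $e^{-2\lambda\pi}$, every color $i$ has sets $W_1,\dots,W_J$ such that:*

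- *$W_j$ is a window of $s_j$ of size $w_{x_j}$;*
- *$W_{j+1}$ lies entirely before $W_j$;*
- *every $u\in W_j$ has $q_i(u)\ge p_{x_j}$ and does not receive color $i$.*

*Proof.* Fix a scale $x$ and let $z=L/(Mx)\ge B\gamma/2$. Then $p_x$ is a power of two in $[1/L,1/2]$, and
$$p_xw_x\ge\varepsilon z/256\ge16,\qquad p_xL\le z^4,\qquad\Phi\le2^{2z/B}.$$
By Lemma 5(b), for large $B$, a $p_x$-sample misses some window of size $w_x$ of a given object with probability at most
$$A\,2^{2z/B}z^{4A}\,2^{-\varepsilon z/512}\le e^{-\varepsilon z/1000}=e^{-2\lambda/(Mx)}.\tag{4}$$

After $u$ has been treated, draw *ranks* $\xi_i(u)$, independently for the different colors. The rank is uniform in $[0,q_i(u)]$ if $u$ received color $i$, and uniform in $(q_i(u),1]$ otherwise. Let $\mathcal A_i\subseteq[0,1]^V$ be the set of vectors $\xi$ for which color $i$ has windows satisfying the first two conditions, with $\xi(u)>p_{x_j}$ on all of $W_j$. The set $\mathcal A_i$ is increasing. The event in the lemma implies $\xi_i\in\mathcal A_i$ for every $i$.

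We bound the volume of $\mathcal A_i$ by revealing independent uniform coordinates in increasing order. Wait for the first moment at which a suitable $W_J$ has been revealed. Then wait for a suitable $W_{J-1}$ lying entirely after that moment, and so on. On $\mathcal A_i$ every wait ends. Given the past, each wait ends with probability at most (4). Hence $\prod_i\operatorname{vol}(\mathcal A_i)\le e^{-2\lambda\pi}$.

It remains to show that $\Pr[\xi_i\in\mathcal A_i\text{ for all }i]\le\prod_i\operatorname{vol}(\mathcal A_i)$. Condition on all colors and ranks before $u$, which determine the numbers $q_i=q_i(u)$. Let $g_i:[0,1]\to[0,1]$ be nondecreasing, with mean $\alpha_i$ on $[0,q_i]$ and mean $\beta_i\ge\alpha_i$ on $(q_i,1]$. If all $\beta_i$ are positive, then
$$\mathbb E\prod_ig_i(\xi_i(u))=\Big(1-\sum_iq_i\big(1-\tfrac{\alpha_i}{\beta_i}\big)\Big)\prod_i\beta_i\le\prod_i\Big(1-q_i\big(1-\tfrac{\alpha_i}{\beta_i}\big)\Big)\beta_i=\prod_i\int_0^1g_i.$$
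If some $\beta_i=0$, the two ends are zero. Apply this with $g_i(r)$ equal to the probability of $\mathcal A_i$ when the coordinates before $u$ are the actual ranks, coordinate $u$ is $r$, and the later coordinates are independent and uniform. It shows that the product of these conditional probabilities is a supermartingale. Its initial value is $\prod_i\operatorname{vol}(\mathcal A_i)$, and its final value is the indicator of the event. $\square$

### 3.3 A Potential

For $t\in[0,1)^K$, define
$$G(y,t)=\theta y^2+\sum_iF(y-t_i)\qquad(y>\max_it_i),$$
and $G(y,t)=\infty$ for other $y$. This is convex in $y$ and nondecreasing in each $t_i$. Let $\Psi(t)=\min_yG(y,t)$, and call the unique minimizer $\ell=\ell(t)$ the *level*. It satisfies $\sum_if(\ell-t_i)=2\theta\ell$, and it is nondecreasing in each $t_i$. Since $K/M<4\theta$, we have $\ell<2$, and hence
$$\sum_if(\ell-t_i)\le4\theta.\tag{5}$$
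In particular, each $\ell-t_i$ has a scale. Bounding $F$ below by its tangents at the points $\ell-t_i$ gives, for all $y$ and $t'$,
$$G(y,t')\ge\Psi(t)+\theta(y-\ell)^2+\sum_if(\ell-t_i)\,(t_i'-t_i).\tag{6}$$

The next lemma says that an object whose height exceeds the level can be used to raise the potential.

**Lemma 7.** *Suppose $h(u)>\ell(t)$. Then there are a scale $x$ and a nonempty set $I$ of at most $Mx^4$ colors, with $\tau_i(u)>t_i$ for $i\in I$, such that replacing $t_i$ by $\tau_i(u)$ for all $i\in I$ increases $\Psi$ by at least $\delta x^2$.*

*Proof.* Write $y=h(u)$, $\tau_i=\tau_i(u)$ and $g_i=y-\tau_i$. Call $i$ *fresh* if $y-t_i\ge4g_i$. Any other color has $f(g_i)\le256f(\ell-t_i)$. By (5), these other colors contribute at most $1024\,\theta=1/4$ to the sum $\sum_if(g_i)\ge1/2$. So for some scale $x$, the set $I$ of fresh colors whose $g_i$ has scale $x$ contributes at least $x/16$. It contributes at most 1, and $f(x)\le f(g_i)\le16f(x)$ on $I$. Therefore
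$$Mx^5/256\le|I|\le Mx^4.$$
For $i\in I$ we have $\tau_i-t_i\ge3g_i>x$.

Let $t'$ be the new vector, and consider any $z$ with $G(z,t')$ finite. If $z\le y+x$, then $z-\tau_i\le2x$ for $i\in I$, so
$$G(z,t')-G(z,t)=\sum_{i\in I}\int_{z-\tau_i}^{z-t_i}f\ \ge\ |I|\,x\,f(3x)\ \ge\ \frac{x^2}{256\cdot81}\ \ge\ \delta x^2.$$
If $z>y+x$, then (6) gives $G(z,t')\ge G(z,t)\ge\Psi(t)+\theta x^2$. In both cases $G(z,t')\ge\Psi(t)+\delta x^2$. $\square$

### 3.4 Explaining a Failure

Fix a range $E$ with $|E|\ge L$, and let $v$ be its $L$-th element. Suppose that no object of $E$ receives color $i_0$. We extract windows as in Lemma 6 by sweeping backwards through the completed run. The sweep belongs only to the analysis.

For each color $i$ we maintain an object $s_i$, its *source*, and a set $P_i$, its *stem*. The stem is a possibly empty initial segment of a history of $s_i$, and it contains no object of color $i$. We put $t_i=|P_i|/L$. A color may also have one *open* window, which carries a scale and a number called its *ceiling*.

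Initially every source is $v$, the stem $P_{i_0}$ consists of the first $L-1$ elements of $E$, the other stems are empty, and no window is open. We visit the predecessors of $v$ in decreasing order. At $u$, we perform the following operations, in any order, for as long as one applies.

- **Switch.** This applies if $u\in N(s_j)$ for some color $j$ and $h(u)>\ell(t)$. Take $x$ and $I$ from Lemma 7. For each $i\in I$, set $s_i=u$ and let $P_i$ be a longest history of $u$ without color $i$. Then *abandon* every open window whose color is in $I$ or whose ceiling is below the new level. The increase in $\Psi$ is the *gain* of the switch.
- **Cut.** This applies to color $i$ if $t_i\ge1/4$ and $u\in P_i$. Let $x$ be the scale of $\ell(t)-t_i$. Remove the last $w_x$ elements of $P_i$ and make them the open window of color $i$. Its scale is $x$, and its ceiling is $x$ plus the level just before the cut.

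When neither operation applies, every open window whose first element is $u$ is closed and declared *complete*. We then move to the next object.

Let us check that this is well defined. By induction, during the visit to $u$, no stem with $t_i\ge1/4$ has an element after $u$. So a cut takes a window that ends at $u$, and (3) shows that the stem is long enough. While a color has an open window, its stem lies before that window and cannot contain the current object, so no second cut occurs. After either operation on color $i$ we have $u\notin P_i$, and after a switch we have $t_i=\tau_i(u)$. Thus each color is cut at most once and switched at most once per visit. When the sweep ends, no window is open and all $t_i<1/4$.

Cuts do not raise the level. So between operations, an open window of color $i$ and scale $x$ satisfies
$$\ell(t)\le\text{ceiling}\le t_i+3x,\tag{7}$$
where the second inequality uses (3).

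Consider a complete window $W$ of color $i$ and scale $x$, and an object $u\in W$. At the end of the visit to $u$, the window is open, $u\in N(s_i)$, and no switch applies. So $h(u)\le\ell(t)\le t_i+3x$. The elements preceding $u$ in the stem from which $W$ was cut form a history of $u$ without color $i$, so $\tau_i(u)\ge t_i$. Hence $q_i(u)\ge f(3x)\ge p_x$, although $u$ does not have color $i$. Each complete window of a color also lies entirely before the previous one. *The complete windows therefore satisfy the three conditions of Lemma 6.*

Their total price is large enough to pay for all the switches.

**Lemma 8.** *Let $\pi$ be the total price of the complete windows, and let $x_1,\dots,x_m$ be the scales of the switches. Then $\pi\ge1+\sum_kx_k^2$.*

*Proof.* Let $\Gamma\ge\delta\sum_kx_k^2$ be the total gain. We first show that the abandoned windows have total price at most $6\Gamma/\delta$. Call an abandoned window of scale $x$ *funded* if the switches made during its life, including the one that abandons it, gain at least $\delta x^2$ in total.

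By (5) and (7), at most $4\theta/f(3x)\le Mx^4$ windows of scale $x$ are open at a time. So there are at most $Mx^4\,\Gamma/(\delta x^2)$ funded windows of scale $x$, and their price is at most $x\Gamma/\delta$. Over all scales, this sums to at most $4\Gamma/\delta$.

We claim that a window abandoned because the level passes its ceiling $y$ is funded. Put
$$D(t)=\min_{z\ge y}G(z,t)-\Psi(t).$$
Just before the window is cut, $D\ge\theta x^2$ by (6). Once the level exceeds $y$, we have $D=0$. A switch does not decrease $G$, so it lowers $D$ by at most its gain. Now consider a cut of any color $j$ that changes $t$ to $t'$ while $\ell=\ell(t)\le y$. Both before and after it, the minimum defining $D$ is attained at $z=y$. Also $\Psi(t')\le G(\ell,t')$. Hence
$$D(t')-D(t)\ge\int_{t_j'}^{t_j}\big(f(\ell-r)-f(y-r)\big)\,dr\ge0.$$
So the switches must gain at least $\theta x^2\ge\delta x^2$, which proves the claim.

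An unfunded window is thus abandoned by a switch whose set $I$ contains its color. The scale $x'$ of that switch is smaller than the scale of the window, since otherwise this switch alone would fund it. The unfunded windows abandoned by one switch therefore have price at most $|I|/(Mx')\le x'^3\le2x'^2$. Over all switches, this sums to at most $2\Gamma/\delta$. The bound $6\Gamma/\delta$ follows.

By (6) and (3), a cut of scale $x$ lowers $\Psi$ by at most $f(x/2)\,w_x/L\le32\varepsilon/(Mx)$. This is $\delta/12$ times its price. At the start of the sweep, $\Psi\ge\theta(1-1/L)^2\ge3\theta/4$. At the end,
$$\Psi\le G(\tfrac12,t)\le\theta/4+KF(\tfrac14)\le\theta/2.$$
Consequently
$$\frac\theta4+\Gamma\le\frac\delta{12}\Big(\pi+\frac{6\Gamma}\delta\Big).$$
This gives $\pi\ge3\theta/\delta+6\Gamma/\delta\ge1+\sum_kx_k^2$. $\square$

### 3.5 Counting the Explanations

The *transcript* of a sweep consists of:

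- the color $i_0$;
- the sequence of switches $(u_k,x_k,I_k)$, for $k=1,\dots,m$;
- for the initial stem of $i_0$, and for each stem installed by a switch, the sequence of scales of the complete windows cut from it.

A transcript determines the sources, and hence the lists in Lemma 6. So it occurs with probability at most $e^{-2\lambda\pi}$. By Lemma 8, for every transcript that can occur, this is at most
$$e^{-\lambda}\cdot e^{-\lambda\pi}\prod_ke^{-\lambda x_k^2}.\tag{8}$$
We sum (8) over the transcripts.

Since $\lambda/M\ge\varepsilon B/2000$, for large $B$ we have $\sum_xe^{-\lambda/(Mx)}\le1/2$. So summing the factors of $e^{-\lambda\pi}$ over all finite sequences of scales contributes at most 2 for each stem.

Now fix the first $k-1$ switches. They determine the current sources, so by Lemma 5(a) there are at most $KA\Phi L^A$ choices for $u_k$. Given the scale $x$, put $\rho=(x/2)^4\le1$. The choices of $I_k$, each weighted by a factor 2 per stem, contribute
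$$\sum_{|I|\le Mx^4}2^{|I|}\le\rho^{-Mx^4}(1+2\rho)^K\le\exp\big(4Mx^4\ln(2/x)+Mx^4/8\big)\le e^{17Mx^2}.$$
For large $B$ we have $\lambda\ge34M$. There are at most $L$ scales, each has $x^2\ge M^{-1/2}$, and $K\le L$. So one switch contributes at most
$$KA\Phi L^A\sum_xe^{-(\lambda-17M)x^2}\le A\Phi L^{A+2}\exp\Big(-\frac{\lambda}{2\sqrt M}\Big)\le A\Phi L^{A+2}\exp\Big(-\frac{\varepsilon\sqrt{B\gamma L}}{4000}\Big).$$
Since $1\le\gamma\le L$, the factor $A\Phi L^{A+2}$ is $\exp(O(\sqrt{\gamma L}))$, with a constant independent of $B$. For large $B$, the contribution of a switch is therefore at most $1/2$.

Summing over $i_0$ and $m$, the probability that $E$ misses a color is at most
$$e^{-\lambda}\cdot2K\sum_{m\ge0}2^{-m}=4Ke^{-\lambda}\le e^{-\lambda/2},$$
because $L\ge B$ is large. The ordering step fails with probability at most $e^{-n}\le e^{-L}$. This proves Theorem 4 with $c=\varepsilon/4000$. $\square$

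### 3.6 Proof of Theorem 1

We prove the general form of the theorem.

**Theorem 9.** *For every $a$ there is a constant $C$ with the following property. Let $(V,\mathcal E)$ be $(\varphi,a)$-shallow, let $1\le L\le n$, and put $\gamma=\log\varphi(n/L)$. If $bL\ge C(K\gamma+\log n)$, then in expected time polynomial in $n$, $|\mathcal E|$ and $b$, we can find $K$ subsets of $V$ such that each subset meets every range of size at least $L$ and each object lies in at most $b$ of them.*

*Proof.* Replace each object by $b$ copies. The new system is still $(\varphi,a)$-shallow. Indeed, the traces on a set of $m$ copies correspond to the traces on at most $m$ original objects, and the latter traces are no larger. Apply Theorem 4 with $bL$ in place of $L$. The ratio $n/L$ is unchanged, and so is $\gamma$.

By (2), the number of ranges is at most $1+n^{a+1}\varphi(n)=2^{O(\gamma+\log n)}$. For large $C$, a union bound shows that with probability at least $1/2$, every range of size at least $bL$ in the new system contains all $K$ colors. We test this and repeat until it holds. The $i$-th subset consists of the objects that have a copy of color $i$. $\square$

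Theorem 1 follows from Theorem 9 and Lemma 3, since for fat triangles $\log\varphi(n/L)=O(\log(2+\log^*(n/L)))$.

## 4. FRACTIONAL SET COVER PACKING

A fractional packing assigns nonnegative weights to covers so that the covers containing any one object have total weight at most 1. Its value is the sum of the weights. The algorithm of [19] builds such a packing from $O(L\log n)$ independent samples, where $L$ is the load. Theorem 1 gives a much smaller packing.

**Theorem 10.** *For $n$ fat triangles and any load $L\ge1$, we can compute in expected polynomial time a fractional packing of value $\Omega(L/\gamma)$, where $\gamma=\log(2+\log^*(n/L))$. It uses $O((L+\log n)/\gamma)$ covers, and each triangle occurs in $O(1+(\log n)/L)$ of them.*

*Proof.* Use the parameters (1) and give each of the $K$ covers weight $1/b$. $\square$

In the sensor interpretation, each sensor is switched on only $O(1+(\log n)/L)$ times. When $L\ge\log n$, the number of covers is optimal up to a constant for a packing of this value, since no cover can have weight above 1.

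## 5. LOWER BOUNDS

We first show that the term $\log n$ in Theorem 1 cannot be reduced when $b=1$. The underlying hypergraph is due to Pálvölgyi [18]. Its realization by unit disks is due to Pach and Pálvölgyi [17, Lemma 3.1, in dual form]. We include the simpler realization by fat triangles.

**Theorem 11.** *If $1\le L\le\frac12\log n$, there are $n$ fat triangles that contain no two disjoint $\frac Ln$-nets. The same holds for unit disks [17].*

*Proof.* Take one object for each binary word with fewer than $L$ zeros and fewer than $L$ ones. There are $\binom{2L}L-1<4^L\le n$ such words. Any further objects are placed far away.

A *leaf* is a word that is not an object but becomes one when its last letter is deleted. It has *type* $j$ if it contains $L$ copies of the letter $j$. The object $\omega$ covers the leaves of type 0 that begin with $\omega0$ and the leaves of type 1 that begin with $\omega1$. Every leaf is covered by exactly $L$ objects.

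Color the objects 0 and 1. Start from the empty word and repeatedly append the color of the current object. We reach a leaf of some type $j$, and every object covering it has color $j$. So there are no two disjoint covers of the leaves.

It remains to realize the objects. In lexicographic order, each object covers an interval of the leaves of each type. Fix an equilateral triangle, and choose coordinates in which it lies below one of its sides and the midpoint of that side is the origin. Place the leaves of type 0, in order, on the parabola $y=x^2$, very near the origin. Any interval of them is exactly the set of those lying below some chord, and the line of this chord is very close to the side. Treat the leaves of type 1 in the same way at a second side. For each object, replace the two sides by the appropriate lines. The resulting triangles are nearly equilateral and have the required incidences. $\square$

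There are at most $4^L$ leaves, and every coloring with $K\ge2$ colors fails at one of them. So under any random coloring, some leaf fails with probability at least $4^{-L}$. The bound in Theorem 4 is thus optimal up to the constant $c$.

The factor $\gamma$ in Theorem 9 is also necessary for abstract systems, as an example from [6] shows. Take $2k-1$ groups of $\mu$ objects each, and let the ranges be the unions of $k$ groups. This system is $(\varphi,1)$-shallow with $\varphi\equiv4^k$, and its ranges have size $L=k\mu$. A set meeting all the ranges has at least $k$ objects. So fewer than $2\mu=4L/\gamma$ such sets can be pairwise disjoint, however large $\mu$ is.

## 6. CONCLUSIONS

For disks, Theorem 9 and Lemma 3 give a tight result.

**Theorem 12.** *There is a constant $C$ such that, whenever $K\ge1$ and $C(K+\log n)\le L\le n$, any $n$ disks can be partitioned in expected polynomial time into $K$ classes, each covering all $L$-deep points.*

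Depth $K$ is clearly necessary in general, and for $K\ge2$ depth $\Omega(\log n)$ is necessary by Theorem 11.

The same upper bound holds for every $(\varphi,a)$-shallow system with $\varphi$ and $a$ constant whose ranges can be listed. Examples are pseudo-disks [15, 9] and half-spaces in $\mathbb R^3$ [9]. Another example is the system of closed neighborhoods in a disk intersection graph, which has $O(mk^3)$ traces of size at most $k$ on any $m$ vertices [2]. So a disk graph on $n$ vertices with minimum degree $d\ge C\log n$, for a suitable constant $C$, has $\Omega(d)$ disjoint dominating sets.

For fat triangles, we do not claim that the factor $\log\log^* n$ is optimal. It enters only through Lemma 3, and any better bound there carries over to Theorem 1.

Two questions remain. Can $\log n$ be replaced by a local quantity, such as the logarithm of the largest number of objects that meet a given one? And when the load is below $\log n$, so that it no longer estimates the optimum, how well can set cover packing with disks be approximated?
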